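\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\KL}[2]{\mathrm{KL}(#1\,|\,#2)}
\newcommand{\R}{\mathbb R}
\newcommand{\Pc}{\mathcal P}
\newcommand{\W}{\mathscr W}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Convergence for the Min-Max Flow\\ to Optimal Transport Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

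\begin{abstract}
Conger, Hoffmann, Baptista and Mazumdar approximate optimal transport plans by a game in which one player chooses a coupling and the other raises a KL penalty on its marginals. We give a short proof that the timescale-separated dynamics converge, based on the fact that the marginal error is monotone in the penalty weight. The proof gives a rate for that error and does not need the best response to be unique. Two examples show that the original claim, convergence to a single plan in the Wasserstein-2 metric, is false under the original hypotheses. We prove that the flow always approaches the set of optimal plans in Wasserstein-1, and that it does so in Wasserstein-2 if the cost is quadratic or the marginals have fourth moments. The exponents one and four are sharp.
\end{abstract}

\section{Introduction}

The Kantorovich problem asks for the cheapest coupling of two probability measures $\mu$ and $\nu$,
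\begin{equation}\label{eq:OT}
 c^*:=\inf_{\rho\in\Gamma(\mu,\nu)}\int c\dd\rho .
\end{equation}
Conger, Hoffmann, Baptista and Mazumdar \cite{CHBM} treat it as a zero-sum game with payoff
\[
 E(\rho,\Lambda)=\int c\dd\rho+\Lambda\big(\KL{\rho_1}{\mu}+\KL{\rho_2}{\nu}\big),
\]
where $\rho_1,\rho_2$ are the marginals of $\rho$. Under timescale separation, the first player always plays a minimizer $b[\Lambda]$ of $E(\cdot,\Lambda)$, and the second moves $\Lambda$ by gradient ascent. Their main result \cite[Corollary 3.14]{CHBM} states that the payoff tends to $c^*$ and that $b[\Lambda(t)]$ tends to an optimal plan in the Wasserstein metric $\W_2$.

Their argument is the only one we know for this flow. It starts from a closed formula for the marginals of $b[\Lambda]$, and passes through $\Gamma$-convergence, continuity of $b$ in $\W_2$, an envelope theorem, and a Lipschitz bound obtained by differentiating the formula. The formula \cite[Lemma 3.4]{CHBM} is incorrect: it imposes the Euler--Lagrange equation on the whole product space, whereas that equation holds only almost everywhere with respect to the minimizer. The conclusion about the plans needs correction as well.

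Our argument draws on the theory of penalty methods, where monotonicity of the constraint violation is classical \cite{FM}. The closest work is that of Dolgopolik \cite[Section 4.1]{Dol}, who raises the penalty by discrete supergradient steps and shows that limit points, if there are any, are optimal; see also \cite{BKP}. For KL penalties with weights prescribed to tend to infinity, Liu, Sun and Zha \cite[Theorem 8]{LSZ} prove narrow convergence for the quadratic cost under log-Sobolev inequalities. Cao et al.\ \cite{Cao} treat a bi-causal analogue using tightness of the marginals, as we do. These results do not cover the continuous-time flow.

To pass from narrow to Wasserstein convergence we use the correct Euler--Lagrange equation. It is due to Liero, Mielke and Savar\'e \cite[Theorem 6.3]{LMS} (see also \cite[Theorem 5]{LSZ}), and we reprove the part we need. Related mass estimates for entropy-transport minimizers appear in \cite[Section 4.2]{LM}. Our second example has a precedent in the work of Gw\'o\'zd\'z \cite{Gw}, where an oscillating preference between two graphs prevents entropic plans from converging at zero temperature.

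\medskip
\noindent\textbf{Contributions: }
We reduce convergence of the flow to the single inequality \eqref{eq:key}. The four short statements of Section~\ref{sec:results} replace the eleven in \cite[Sections 3.2--3.3]{CHBM} and use only textbook facts. We recover in full the Danskin theorem, well-posedness of the flow, the $O(\sqrt t)$ bound on $\Lambda$, decay of the marginal error and convergence of the payoff. The hypothesis that the best response is unique is dropped.

We do not prove the assertion about the plans verbatim, because it is false. Under the hypotheses of \cite{CHBM}, the second moments of $b[\Lambda(t)]$ can be unbounded (Example~\ref{ex:moments}), and $b[\Lambda(t)]$ can oscillate among different optimal plans (Example~\ref{ex:osc}). Theorem~\ref{thm:main} is the corrected statement. It gives the original conclusion in the standard settings listed in Remark~\ref{rem:scope}.

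\section{Problem Setup}

\subsection{Notation}
We write $\Pc$ for the Borel probability measures on a Euclidean space, $\Pc_p$ for those with finite $p$-th moment, and $\W_p$ for the Wasserstein metric of order $p\ge1$. Points of $\R^{d_x}\times\R^{d_y}$ are written $z=(x,y)$, and $\Gamma(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. We set $\KL{f\mu}{\mu}=\int f\log f\dd\mu$, and $\KL{\alpha}{\mu}=\infty$ if $\alpha\not\ll\mu$. Thus $E=C+\Lambda D$, where
\[
 C(\rho):=\int c\dd\rho,\qquad D(\rho):=\KL{\rho_1}{\mu}+\KL{\rho_2}{\nu}.
\]

\subsection{Narrow Convergence}
Narrow convergence is convergence against bounded continuous functions. We use the following standard facts; see \cite[Lemma 5.1.7, Proposition 7.1.5]{AGS} and \cite[Section 1.4]{DE}.
\begin{enumerate}[(F1)]
\item Let $\rho^n\to\rho$ narrowly and $F\ge0$. If $F$ is lower semicontinuous (lsc), then $\int F\dd\rho\le\liminf\int F\dd\rho^n$. If $F$ is continuous and uniformly integrable, meaning that $\sup_n\int_{F>R}F\dd\rho^n\to0$ as $R\to\infty$, then $\int F\dd\rho^n\to\int F\dd\rho$.
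\item In $\Pc_p$, a sequence converges in $\W_p$ if and only if it converges narrowly and its $p$-th moments converge to that of the limit.
\item The functional $\KL{\cdot}{\mu}$ is nonnegative, vanishes only at $\mu$, is strictly convex where finite, and has narrowly compact sublevel sets.
\end{enumerate}
A family of couplings with tight marginals is tight. By (F3) and Prokhorov's theorem, $D$ is therefore lsc with narrowly compact sublevel sets. It vanishes exactly on $\Gamma(\mu,\nu)$.

\subsection{Best-Response Dynamics}\label{sec:br}
Our only standing hypothesis is Assumption 1 of \cite{CHBM}.

\begin{assumption}[Admissibility]\label{as}
The cost $c:\R^{d_x}\times\R^{d_y}\to[0,\infty)$ is lsc, $\mu,\nu\in\Pc_2$, and $C(\mu\otimes\nu)<\infty$.
\end{assumption}

For $\Lambda>0$, the functional $E(\cdot,\Lambda)$ has compact sublevel sets and is finite at $\mu\otimes\nu$, so it has a minimizer in $\Pc$. Let $b[\Lambda]$ be any minimizer. By strict convexity of KL, all minimizers have the same marginals, so
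\[
 E_d(\Lambda):=E(b[\Lambda],\Lambda),\qquad V(\Lambda):=D(b[\Lambda])
\]
do not depend on the choice. Testing with $\rho\in\Gamma(\mu,\nu)$ gives
\begin{equation}\label{eq:weak}
 C(b[\Lambda])+\Lambda V(\Lambda)=E_d(\Lambda)\le c^*<\infty .
\end{equation}
Since $\partial_\Lambda E=D$, the timescale-separated dynamics are
\begin{equation}\label{eq:flow}
 \dot\Lambda(t)=V(\Lambda(t)),\qquad \Lambda(0)=\Lambda_0>0,\qquad b_t:=b[\Lambda(t)].
\end{equation}

\begin{remark}\label{rem:P2}
In \cite{CHBM} the minimum is taken over $\Pc_2$ and is assumed to be attained at exactly one measure (their Assumption 3). That measure is then our $b[\Lambda]$. Indeed, let $\rho$ have finite energy and $\rho_1=f\mu$. The restriction of $\rho$ to $\{|z|\le R\}$ has first marginal $f_R\mu$, with $f_R\uparrow f$ and $-1/e\le f_R\log f_R\le(f\log f)_+$, and likewise for the second marginal. By dominated convergence, the energies of the normalized restrictions tend to $E(\rho,\Lambda)$. So a minimizer over $\Pc_2$ also minimizes over $\Pc$. Every other minimizer shares its marginals and hence lies in $\Pc_2$.
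\end{remark}

\section{Results}\label{sec:results}
Assumption~\ref{as} is in force throughout.

\subsection{Danskin's Theorem}

\begin{theorem}[Danskin]\label{thm:danskin}
On $(0,\infty)$, the function $V$ is nonincreasing and continuous, and $E_d'=V$.
\end{theorem}

\begin{proof}
For $\Lambda<\Lambda'$, use $b[\Lambda']$ as a competitor at $\Lambda$, and $b[\Lambda]$ as a competitor at $\Lambda'$. This gives
\begin{equation}\label{eq:sandwich}
 V(\Lambda')\le\frac{E_d(\Lambda')-E_d(\Lambda)}{\Lambda'-\Lambda}\le V(\Lambda).
\end{equation}
So $V$ is nonincreasing, hence locally bounded, and $E_d$ is continuous.

Suppose that $\Lambda_n\to\Lambda>0$ and $V(\Lambda_n)\to v$. The measures $b[\Lambda_n]$ lie in a sublevel set of $D$, so they have a narrow limit point $\rho$. By lower semicontinuity, $D(\rho)\le v$ and $C(\rho)\le E_d(\Lambda)-\Lambda v$. Since $E(\rho,\Lambda)\ge E_d(\Lambda)$, both are equalities and $\rho$ is a minimizer. Hence $v=V(\Lambda)$. Thus $V$ is continuous, and \eqref{eq:sandwich} gives $E_d'=V$.
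\end{proof}

\subsection{Long-Time Behavior}

\begin{proposition}[Bounds along the flow]\label{prop:flow}
Equation \eqref{eq:flow} has a unique solution on $[0,\infty)$. It satisfies $\Lambda_0\le\Lambda(t)\le\sqrt{\Lambda_0^2+2c^*t}$ and
\begin{equation}\label{eq:key}
 C(b_t)+t\,D(b_t)^2\le E_d(\Lambda(t))\le c^* .
\end{equation}
In particular, $V(\Lambda(t))\le\sqrt{c^*/t}$.
\end{proposition}

\begin{proof}
On $[\Lambda_0,\infty)$ the function $V$ is continuous with values in $[0,V(\Lambda_0)]$, so Peano's theorem gives a global nondecreasing solution. Because $V$ is nonincreasing, so is the squared difference of two solutions, which proves uniqueness. By \eqref{eq:weak}, $\frac{\mathrm d}{\mathrm dt}\Lambda^2=2\Lambda V(\Lambda)\le2c^*$. Finally,
\[
 \Lambda(t)\ge\int_0^tV(\Lambda(s))\dd s\ge t\,V(\Lambda(t)),
\]
and inserting this in \eqref{eq:weak} gives \eqref{eq:key}.
\end{proof}

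Inequality \eqref{eq:key} suffices for narrow convergence. To control moments we also need a bound on the marginal densities. Given a probability measure with marginals $f\mu$ and $g\nu$, put
\[
 \Phi(x,y):=c(x,y)+\Lambda\log f(x)+\Lambda\log g(y).
\]
If $\log f$ and $\log g$ are $\rho$-integrable, splitting the logarithms in $D(\rho)$ gives
\begin{equation}\label{eq:split}
 E(\rho,\Lambda)=\int\Phi\dd\rho+\Lambda\,\KL{\rho_1}{f\mu}+\Lambda\,\KL{\rho_2}{g\nu}.
\end{equation}

\begin{lemma}[Density bound]\label{lem:density}
Let $\Lambda\ge\Lambda_0$, let $b=b[\Lambda]$ have marginals $f\mu$ and $g\nu$, and put $M=e^{c^*/\Lambda_0}$. Then $f(x)g(y)\le M$ for $b$-a.e.\ $(x,y)$, and $\int f^2\dd\mu$ and $\int g^2\dd\nu$ are at most $M$.
\end{lemma}

\begin{proof}
Since $b$ has finite energy, $c$, $\log f$ and $\log g$ are $b$-integrable. Take $\rho=(1+\varepsilon h)b$ in \eqref{eq:split}, where $|h|\le1$, $\int h\dd b=0$ and $|\varepsilon|<1$. The marginals of $\rho$ have densities within $|\varepsilon|$ of $1$ relative to those of $b$. As $r\log r\le(r-1)+(r-1)^2$, each KL term is at most $\varepsilon^2$. Minimality of $b$ gives
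\[
 0\le\varepsilon\int h\Phi\dd b+2\Lambda\varepsilon^2 .
\]
So $\int h\Phi\dd b=0$ for all such $h$, and $\Phi$ equals its mean $E_d(\Lambda)\le c^*$ $b$-a.e. Since $c\ge0$, we get $fg\le M$ $b$-a.e. Therefore
\[
 \int f^2\dd\mu=\int f(x)\dd b\le M\int\frac{\mathrm db}{g(y)}=M\,\nu(g>0)\le M,
\]
and the same holds for $g$.
\end{proof}

\begin{theorem}[Convergence of the cost and the plans]\label{thm:main}\leavevmode
\begin{enumerate}[(a)]
\item As $t\to\infty$, both $C(b_t)$ and $E_d(\Lambda(t))$ tend to $c^*$. Every sequence $t_n\to\infty$ has a subsequence along which $b_{t_n}$ converges narrowly to an optimal plan for \eqref{eq:OT}. If the optimal plan is unique, then $b_t$ converges to it.
\item If $\mu,\nu\in\Pc_{2p}$ with $p\ge1$, the plans in (a) converge in $\W_p$. In particular they always converge in $\W_1$, and they converge in $\W_2$ if $\mu,\nu\in\Pc_4$.
\item They converge in $\W_2$, with no further moment assumption, if for some constant $K$
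\begin{equation}\label{eq:growth}
 |z|^2\le K\big(1+c(z)+m(z)\big)\quad\text{for all }z,\qquad m(z):=\min(|x|^2,|y|^2).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:key}, $D(b_{t_n})\to0$, so a subsequence of $(b_{t_n})$ has a narrow limit $\rho$, and $D(\rho)=0$. Thus $\rho\in\Gamma(\mu,\nu)$, and along this subsequence
\[
 c^*\le C(\rho)\le\liminf C(b_{t_n}),\qquad C(b_{t_n})\le E_d(\Lambda(t_n))\le c^*.
\]
So $\rho$ is optimal and both quantities tend to $c^*$. Since $(t_n)$ was arbitrary, (a) follows.

(b) By Lemma~\ref{lem:density} and the Cauchy--Schwarz inequality,
\[
 \sup_t\int_{|x|>R}|x|^p\dd b_t\le\Big(M\int_{|x|>R}|x|^{2p}\dd\mu\Big)^{1/2}\longrightarrow0\qquad(R\to\infty),
\]
and likewise for $y$. Hence $|z|^p$ is uniformly integrable, and (F1) and (F2) apply.

(c) By Lemma~\ref{lem:density}, $\min(f(x),g(y))\le\sqrt M$ holds $b_t$-a.e. Hence
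\[
 \int_{m>R}m\dd b_t\le\sqrt M\Big(\int_{|x|^2>R}|x|^2\dd\mu+\int_{|y|^2>R}|y|^2\dd\nu\Big).
\]
So $m$ is uniformly integrable, and $b_t\in\Pc_2$ by \eqref{eq:growth}. Let $b_{t_n}\to\rho$ as in (a), and put $H=K(1+c+m)$. By (a) and (F1), $\int H\dd b_{t_n}\to\int H\dd\rho<\infty$. Applying (F1) to the nonnegative lsc functions $|z|^2$ and $H-|z|^2$ shows that the second moments converge, and (F2) concludes the proof.
\end{proof}

\begin{remark}\label{rem:scope}
Condition \eqref{eq:growth} holds for $c=|x-y|^r$ with $r\ge2$, because $|z|^2\le3m+2|x-y|^2$. It also holds for every strongly convex cost. Part (b) covers every admissible cost when $\mu$ and $\nu$ are log-concave, since such measures have moments of all orders.

The optimal plan is unique when $c=h(x-y)$ with $h$ strictly convex and $\mu$ has a Lebesgue density \cite[Theorem 6.2.4]{AGS}. So the conclusion of \cite[Corollary 3.14]{CHBM} holds exactly as stated there for all such costs and marginals in $\Pc_4$. For the quadratic cost it holds whenever $\mu$ has a density.
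\end{remark}

\section{Examples}

Theorem~\ref{thm:main} does not depend on this section, whose purpose is to show that the original statement had to be changed. Both examples satisfy Assumptions 1 and 3 of \cite{CHBM}, which are the hypotheses of their Corollary 3.14.

We identify best responses by the following criterion. Let $f\mu,g\nu\in\Pc_2$, where $f,g>0$ and $|\log f|,|\log g|$ grow at most quadratically, and let $T$ push $f\mu$ to $g\nu$. Suppose that there is a constant $\kappa$ such that, for $\mu$-a.e.\ $x$ and all $y\in\supp\nu$,
\begin{equation}\label{eq:cert}
 \Phi(x,y)\ge\kappa,\quad\text{with equality if and only if }y=T(x).
\end{equation}
By \eqref{eq:split}, $(\mathrm{id},T)_\#(f\mu)$ is then the unique minimizer over $\Pc_2$, so it equals $b[\Lambda]$ by Remark~\ref{rem:P2}.

In both examples $f$ is nonconstant for every $\Lambda$, so $V>0$. A bound $\Lambda(t)\le L$ for all $t$ would force $\dot\Lambda\ge V(L)>0$, which is impossible. Hence the flow visits every value $\Lambda\ge\Lambda_0$.

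\begin{example}[The moment condition is sharp]\label{ex:moments}
Fix $q\ge2$. For $n\ge1$, put $\varepsilon_n=e^{-2n^2}$, $a_n=-e^{2n^2/q}$ and $y_n=n^3$. On $\R$, let
\[
 \mu=\sum_n2^{-n}\big(\varepsilon_n\delta_{a_n}+(1-\varepsilon_n)\delta_{y_n}\big),\qquad \nu=\sum_n2^{-n}\delta_{y_n}.
\]
Both measures lie in $\Pc_q$. Define
\[
 c(a_n,y_n)=n^3,\qquad c(y_n,y_n)=2n^5,\qquad c(a_n,y_k)=c(y_n,y_k)=2n^5+2k^5\quad(k\ne n).
\]
These points form a closed discrete subset of $\R^2$, so $c$ extends to a smooth nonnegative function, and Assumption~\ref{as} holds. The map $T(a_n)=T(y_n)=y_n$ pushes $\mu$ to $\nu$ and sends each point to its unique cheapest target. So the optimal plan is unique.

Given $\Lambda>0$, set
\[
 G_n=\big(\varepsilon_ne^{-n^3/\Lambda}+(1-\varepsilon_n)e^{-2n^5/\Lambda}\big)^{1/2}\in[e^{-n^5/\Lambda},1],\qquad Z=\sum_n2^{-n}G_n\le1,
\]
\[
 g(y_n)=\frac{G_n}{Z},\qquad f(x)=\frac{e^{-c(x,y_n)/\Lambda}}{ZG_n}\quad\text{for }x\in\{a_n,y_n\}.
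\]
Then $T$ pushes $f\mu$ to the probability measure $g\nu$. Both densities are bounded, because $Zg\le1$, $Zf(y_n)\le(1-\varepsilon_1)^{-1/2}$ and $Zf(a_n)\le e^{n^2-n^3/(2\Lambda)}$. Their logarithms are $O(n^5)$ at $a_n$ and $y_n$, so they grow at most quadratically. Put $\kappa=-2\Lambda\log Z$. For $x\in\{a_n,y_n\}$ we have $\Phi(x,y_n)=\kappa$, while for $k\ne n$,
\[
 \Phi(x,y_k)-\kappa=2n^5+2k^5-c(x,y_n)+\Lambda\log(G_k/G_n)\ge k^5>0 .
\]
Thus \eqref{eq:cert} holds.

At $\Lambda=n^3$ we have $G_n^2\le2\varepsilon_n$, so $f(a_n)\ge e^{n^2}/4$. For every $p>q/2$,
\[
 \int|x|^p\dd b[n^3]\ge2^{-n-2}\,e^{(2p/q-1)n^2}\longrightarrow\infty .
\]
Hence $b_t$ does not converge in $\W_p$ for any $p>q/2$, and Theorem~\ref{thm:main}(b) is sharp. In particular, $\W_1$ is the strongest Wasserstein metric in which convergence follows from the hypotheses of \cite{CHBM}. For general costs, no moment assumption of order below four gives convergence in $\W_2$.
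\end{example}

\begin{example}[The flow need not select a plan]\label{ex:osc}
On $\R^2$, let $\mu=\nu=\mathcal N(0,1)\otimes\frac12(\delta_{-1}+\delta_1)$. Write $x=(u,i)$ and $y=(v,j)$, and set
\[
 c(x,y)=(v-u-1)^2+\big(ij\,S(u,v)\big)_+,\qquad S(u,v)=(v-u)\sin\Big(u+\frac1{v-u}\Big),
\]
with $S(u,u)=0$. The cost is continuous and Assumption~\ref{as} holds. Given $\Lambda>0$, put $\theta=4/(4+\Lambda)$ and
\[
 f=e^{-\theta u/2-\theta^2/8},\qquad g=e^{\theta v/2-\theta^2/8},\qquad T(u,i)=\big(u+\theta,\,-i\sgn\sin(u+1/\theta)\big).
\]
The densities $f$ and $g$ shift the Gaussian factor to have means $-\theta/2$ and $\theta/2$, so $T$ pushes $f\mu$ to $g\nu$. Using $\Lambda\theta=4(1-\theta)$, we compute
\[
 \Phi(x,y)=1-\theta+(v-u-\theta)^2+\big(ij\,S(u,v)\big)_+ .
\]
Since $\sin(u+1/\theta)\neq0$ for a.e.\ $u$, condition \eqref{eq:cert} holds with $\kappa=1-\theta$.

At $\Lambda=4(k\pi-1)$, with $k\ge1$ an integer, we have $1/\theta=k\pi$, and so
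\[
 \int ij\sin u\dd b[\Lambda]=(-1)^{k+1}\int|\sin u|\,f\dd\mu .
\]
As $k\to\infty$, the last integral tends to $\int|\sin u|\dd\mu>0$. The function $ij\sin u$ is bounded and continuous on the closed set $\{|i|=|j|=1\}$, which carries all the plans. Therefore $b_t$ has no narrow limit, and the passage to subsequences in Theorem~\ref{thm:main}(a) cannot be omitted. This example also refutes \cite[Lemma 3.4]{CHBM}, according to which $\Phi$ would be constant $\mu\otimes\nu$-a.e.
\end{example}

\begin{remark}
The displacement convexity at fixed $\Lambda$ asserted in \cite[Theorem 3.2]{CHBM} is used neither in their Corollary 3.14 nor here. It too fails as stated. Take $\mu=\nu=\mathcal N(0,1)$ and $c=|x-y|^2$. Let $\rho^s$ be the law of $(I+sA)(\varepsilon\xi,\eta)$, where $A$ swaps the two coordinates and $\xi,\eta$ are independent standard Gaussians. The matrix $(I+A/2)(I-A/2)^{-1}$ is symmetric and positive definite, so $\rho^0$ is the $\W_2$-midpoint of $\rho^{-1/2}$ and $\rho^{1/2}$. The marginal variances of $\rho^s$ are $\varepsilon^2+s^2$ and $1+s^2\varepsilon^2$. As $\varepsilon\to0$, the energies of the endpoints and the distance between them stay bounded, while $E(\rho^0,\Lambda)\to\infty$. So $E(\cdot,\Lambda)$ is not $\lambda$-displacement convex for any $\lambda\in\R$.
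\end{remark}

\end{document}
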